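# A Dichotomy for Learning Black Box Real-Time Systems from Timed Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

A model learned from execution traces supports timing analysis only if the traces are sufficiently exhaustive. We determine when polynomially many traces are enough. The systems we consider consist of any number of finite-state components, drawn from a fixed library and wired in an unknown way to $n$ named events. The duration of an event is an exactly measured sum of delays that depend on the hidden component states.

We prove a dichotomy that covers every finite library. In one case, a polynomial-time algorithm learns from passive traces under any scheduler. Its model never contains a false trace, and it fails to anticipate only polynomially many traces. In the other case, no algorithm can predict latencies from a number of traces polynomial in $n$, whatever its running time. A polynomial-time test on the library decides which case holds. Bounded Petri nets and bounded queues are on the learnable side. Overwritable registers and wrap-around counters are not.

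## 1. Introduction

An integrator who assembles a real-time system from purchased parts often knows what kinds of mechanisms they contain, such as buffers, locks and mode switches. The number of these mechanisms, their wiring and their effect on timing are hidden. The available evidence is a log of events, and the integrator must decide what it implies about executions that have not been seen.

Feng, Wang, Zheng, Kanajan and Seshia [7] approached this problem by learning task dependencies from the traces of an automotive controller, and used them to reduce the pessimism of latency analysis. They showed that finding all most specific hypotheses is NP-hard. They also noted that the result is correct only insofar as the traces are exhaustive, and that a scheduler may hide behavior. This leaves a basic question: for which systems can a moderate number of traces be exhaustive?

In this paper we answer the question for systems built from a fixed library of finite-state components with additive, exactly measured delays. We identify two obstructions in a library, *merges* and *knots*.

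- If neither occurs, component states can be computed by counting short subwords of the trace. Every system over the library is then learnable in polynomial time, with bounds independent of the number of components.
- If either occurs, then for every exponent $\kappa$, systems with a constant number of components can hide a timing anomaly from $n^\kappa$ traces. If the number of components may grow with $n$, even a learner that is allowed to guess needs more than $n^\kappa$ traces.

The second statement is the main technical result. A knot is only a linear dependence among the transitions of a component. It need not allow the component to overwrite, toggle or permute anything, yet we show that it always suffices to hide an anomaly. Unlike [7], we assume that every logged event has a name, as the start and end events of tasks do.

Past work gives algorithms for particular kinds of models. Angluin's algorithm [2] uses queries and is polynomial in the number of global states. Recent compositional learning of timed systems uses queries and known component alphabets [6]. Process discovery [1] recovers restricted nets from logs that are assumed to be complete, and region theory [4] synthesizes nets from given behavior by linear algebra. Seshia and Rakhlin [17] predict execution times from basis paths of a known control flow graph. Our algorithm combines their idea with the familiar method of learning a linear span [9, 11], and its guarantee is of the "knows what it knows" type [12]. This part is elementary.

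The closest classifications that we know concern queries to a single program over a monoid [8] and relations closed under the operations of an algebra [10]. To our knowledge, none was known for systems observed through traces. Our test is a characteristic-zero analogue of the algorithms for pro-$p$ closures [13, 16]. Subword counts come from the theory of nilpotent groups [19], and the absence of merges is a form of the commuting idempotents condition studied by Ash [3]. The lower bound borrows programs over automata [5], amplification by composition [15] and pattern matrices [18]. The proofs do not depend on these results.

## 2. The Learning Problem

### 2.1. Model of Computation

A *library* $\Gamma=(Q,O)$ is a finite set $Q$ of states with a finite set $O$ of *operations*, which are partial maps from $Q$ to $Q$. We write $qa$ for the result of an operation and $qw$ for the result of a word of operations. Several component types are combined into one library by disjoint union.

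A *system* over $\Gamma$ has a set $\Sigma$ of $n$ events and any finite number of components. Component $i$ has an initial state, a wiring $\varphi_i:\Sigma\to O\cup\{\mathrm{id}\}$, and a delay table $\delta_i:\Sigma\times Q\to\mathbb Q_{\ge0}$. An event $e$ is *enabled* if, for every $i$, the map $\varphi_i(e)$ is defined on the current state $q_i$. The event applies these maps, and its duration is $\sum_i\delta_i(e,q_i)$.

Every period starts from the initial states. A *run* is a sequence of events, each enabled in its turn. A *trace* is a run together with the durations of its events, and their sum is its *latency*. The learner knows only $\Gamma$ and $\Sigma$.

### 2.2. Basic Definitions

**Definition 1 (Counting functions).** Let $\binom wx$ be the number of occurrences of $x$ as a scattered subword of $w$. A *counting function of degree at most $d$* is a rational linear combination of the functions $w\mapsto\binom wx$ with $|x|\le d$.

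Counting functions have the following closure properties.

- They are closed under products, and degrees add. To see this, sort pairs of occurrences by the union of their positions.
- They are closed under reversing the word, and under renaming or erasing letters, with no increase in degree.
- Mark a fixed number of positions in $w$. Take a polynomial in indicators of the marked letters and in counting functions of factors delimited by marks or ends. Its sum over all placements of the marks is a counting function. This follows by splitting occurrences at the marks and using $\sum_{w=uav}\binom ux\binom vy=\binom w{xay}$.

**Definition 2 (Degree).** A library has *degree at most $d$* if, for all states $q,q'$, some counting function of degree at most $d$ equals the indicator $[qw=q']$ on every word $w$ for which $qw$ is defined.

A *region* is a strongly connected component of the transition graph of $\Gamma$. A step $(p,a)$ is *inner* if $p$ and $pa$ lie in the same region. Any other defined step is an *exit*. We write $\mathbf 1_q$ for the unit vector of a state $q$.

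**Definition 3 (Merges and knots).** A *merge* consists of states $q\ne q'$ and an operation $a$ such that $qa=q'a$ and $(q',a)$ is inner.

Let $\sim$ be an equivalence on a region. Its *relations* are the vectors
$$\rho(p,p',a)=(\mathbf 1_{p'a}-\mathbf 1_{pa})-(\mathbf 1_{p'}-\mathbf 1_p),$$
where $(p,a)$ and $(p',a)$ are inner, $p\sim p'$ and $pa\sim p'a$. The equivalence is a *knot* if it is not equality and, whenever $q\sim q'$, the vector $\mathbf 1_{q'}-\mathbf 1_q$ is a rational combination of its relations.

### 2.3. Problem Formulation

We prove the positive result for a demanding notion of learning, and the negative result also for a lenient one.

**Definition 4 (Sound learner).** A learner receives traces of an unknown system, chosen by an arbitrary scheduler, and maintains a *model*, which is a set of traces. It is *sound* for a class of systems if, whenever the unknown system is in that class, its model contains only traces of that system. A *miss* is a received trace that is not in the current model.

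A sound model gives the exact latency of every run that it contains. It makes no claim about other runs.

**Definition 5 (Predictability).** A library is *polynomially predictable* if there are a polynomial $p$ and an algorithm, of unrestricted running time, with the following property. For every system with $n$ events and every distribution on its runs, the algorithm receives $p(n)$ independent traces and a fresh run. With probability greater than $3/4$, it estimates the latency of that run with error less than $1/2$.

## 3. The Generalization Algorithm

### 3.1. Count-Guided Generalization

Suppose that $\Gamma$ has degree at most $d$. For $u\in\Sigma^*$ let
$$D(u)=\Big(\tbinom ux\Big)_{|x|\le d}\in\mathbb Q^N,\qquad N=1+n+\dots+n^d .$$
For each event $e$, the algorithm keeps a basis of a subspace $V_e\subseteq\mathbb Q^{N+1}$, initially zero.

1. When a trace contains $e$ with duration $\theta$ after the prefix $u$, add $(D(u),\theta)$ to $V_e$.
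2. The model consists of the traces in which every event $e$, with its prefix $u$ and duration $\theta$, satisfies $(D(u),\theta)\in V_e$.

As in version space learning [14], the hypothesis begins as the most specific one and grows only when a trace forces it to. The algorithm never reconstructs the components.

### 3.2. Testing a Library

Merges are found by inspection. To look for a knot in a region $K$, let $\sim_0$ have the single class $K$. Let $U_j$ be the span of the relations of $\sim_j$, and define
$$q\sim_{j+1}q'\iff\mathbf 1_{q'}-\mathbf 1_q\in U_j .$$
Every vector of $U_j$ sums to zero on each class of $\sim_j$, so $\sim_{j+1}$ refines $\sim_j$.

Each $\sim_j$ is a *congruence*, meaning that $p\sim_jp'$ implies $pa\sim_jp'a$ when both steps are inner. Indeed, if $\sim_j$ is a congruence and $p\sim_{j+1}p'$, then $\rho(p,p',a)\in U_j$, and hence $\mathbf 1_{p'a}-\mathbf 1_{pa}\in U_j$.

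The sequence stabilizes within $|K|$ rounds of Gaussian elimination. By induction, every knot refines every $\sim_j$. Thus, if the limit is equality, there is no knot. Otherwise the limit is a knot that is also a congruence.

### 3.3. A Simple Example

Two producers $a,b$ and a consumer $c$ share a one-slot buffer. Here $d=1$ and $D(u)=(1,\#a,\#b,\#c)$. Suppose that we observe the runs $acacbc$ and $bcbcac$.

The vectors $D(u)$ seen before $c$ span the hyperplane $\#a+\#b-\#c=1$, where $1$ denotes the first coordinate. Those seen before $a$ span the hyperplane $\#a+\#b=\#c$, and so do those seen before $b$. After two traces, the model therefore contains all of the infinitely many runs, with their durations.

### 3.4. Case Studies

*Bounded Petri nets.* For $k\ge1$, take the states $0,\dots,k$ and the maps $q\mapsto q-i+j$, defined when $q\ge i$ and $q-i+j\le k$. Every $k$-bounded net with distinctly named transitions is a system over this library. A token count is a counting function of degree 1, so interpolation gives $d\le k$. Theorem 3 below then gives $O(n^{k+1})$ misses, for any number of places.

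This order is optimal for sound learners. Form $k+1$ equal groups of events, and consider the runs that take one event from each group in order. Any one of these runs can be forbidden, while all the others remain, by a place with $k$ tokens from which its events consume. On the net without places, a sound learner therefore misses every one of them.

*Bounded queues.* Consider a FIFO queue whose operations name the message type. Its initial content followed by the enqueued word equals the dequeued word followed by its current content. Splitting subword occurrences across this concatenation shows, by induction on length, that the subword counts of the current content are counting functions. They determine the content, so the degree is finite.

*Task dependencies.* A library without cycles or self-loops has neither merges nor knots. This covers every constraint on the occurrence and order of a bounded number of events that happen at most once per period.

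*Hard libraries.* An overwritable bit has a merge, and a counter modulo $m\ge2$ has a knot. For a less obvious case, take three states and the operations
$$a:\ 0\mapsto1,\ 1\mapsto2,\qquad b:\ 1\mapsto2,\ 2\mapsto0 .$$
Each operation alone is the increment of a bounded counter, and no word permutes a set of states nontrivially. However, the relations $(1,-2,1)$ and $(1,1,-2)$ span all vectors of sum zero, so there is a knot.

## 4. Properties of the Algorithm

We first show that no algorithm succeeds in the presence of an obstruction. We then show that ours succeeds in all other cases.

### 4.1. Hardness

**Theorem 1 (Hardness).** Suppose that $\Gamma$ has a merge or a knot, and let $\kappa\ge1$. There is a constant $A$ such that the following hold for all large $n$.

1. Some system has more than $n^\kappa$ runs, each of which is missed, until it has been observed, by every learner that is sound for systems with at most $A$ components. For each of these runs, some system with at most $A$ components has the same traces on all the others and a latency at least one unit larger on that run.
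2. For every prediction algorithm given $n^\kappa$ independent traces, there are a system and a distribution on its runs for which the latency estimate has error at least $1/2$ with probability at least $1/4$.

The proof uses programs that drive many copies of a component at once. A *configuration* assigns a state to each input $z\in\{0,1\}^k$. An *instruction* $(x,a)$ applies the operation $a$ at every input in the subcube $x$, and it must be defined at all of them. A *program* is a sequence of instructions. Its *locality* is the largest codimension of its subcubes. A Boolean function $f$ has *full degree* if $\sum_z(-1)^{|z|}f(z)\ne0$, that is, if its multilinear polynomial contains the product of all its variables.

**Lemma 1 (Amplification).** Suppose that $\Gamma$ has a merge or a knot. Then there are programs on $k$ variables with locality at most $c$, where $c\ge1$ and $k/c$ is arbitrarily large, that take a constant configuration $q$ to one in which the indicator $f$ of some state $q'$ has full degree.

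*Proof of Theorem 1 from Lemma 1.* Fix such a program with $k/c>\kappa$. Let its instructions be $(x_l,a_l)$ for $1\le l\le\ell$, and let $x_l$ fix the variables in $I_l$. Put $M=\lfloor((n-1)/\ell)^{1/c}\rfloor$, so that $M^k>2n^\kappa$ for large $n$.

Use one event $(l,\eta)$ for each $l$ and each $\eta\in[M]^{I_l}$, and one event *probe*. Any remaining events do nothing. For $y\in[M]^k$ let
$$w_y=(1,y|_{I_1})\cdots(\ell,y|_{I_\ell})\ \textit{probe}.$$

For each $y^*\in[M]^k$ we build a system $S_{y^*}$. It has one component for each $z\in\{0,1\}^k$, starting in $q$. Define $z^y$ by $z^y_i=z_i\cdot[y_i=y^*_i]$. The event $(l,y|_{I_l})$ applies $a_l$ to component $z$ if $z^y\in x_l$, and otherwise leaves it alone. This condition depends only on $y|_{I_l}$. The probe changes no state. Every $w_y$ is a run, and on it component $z$ follows the program on input $z^y$.

All events other than the probe have duration 1. Let $\mu=\sum_z(-1)^{|z|}f(z)$ and assume $\mu>0$; otherwise exchange even and odd below. Component $z$ delays the probe by $[\text{state}=q']$ if $|z|$ is even, and by $1-[\text{state}=q']$ if $|z|$ is odd. On $w_y$ the probe then has duration
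$$2^{k-1}+\sum_z(-1)^{|z|}f(z^y)=2^{k-1}+\mu\,[y=y^*],$$
because if $y_i\ne y_i^*$, the terms cancel in pairs that differ in $z_i$.

For part 1, take $A=2^k$. Let the true system permit everything, with the constant probe duration $2^{k-1}$. Its traces on the runs $w_y$ agree with those of $S_{y^*}$ except at $y^*$. A sound model therefore cannot contain its trace on $w_{y^*}$ before that trace is observed.

For part 2, choose a uniformly random set $Y\subseteq[M]^k$ and combine the components of all the $S_{y^*}$. For $y^*\notin Y$, replace each probe delay by the constant $1/2$. The latency of $w_y$ is now a fixed number plus $\mu\,[y\in Y]$. Under the uniform distribution on the $w_y$, the fresh run is unseen with probability at least $1/2$. Its membership in $Y$ is then independent of the data, and $\mu\ge1$. So the error probability is at least $1/4$ on average over $Y$, and hence for some $Y$. □

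For a merge, Lemma 1 is immediate. Let $u$ be $a$ followed by a path back to $q'$, so that $qu=q'u=q'$. Applying $u$ on each half-cube $z_i=1$ in turn computes $z_1\vee\dots\vee z_k$ with locality 1.

For the rest of this subsection, fix a knot $\sim$ that is a congruence, on a region $K$, with $C$ classes. We use only inner steps. Fix an integer $m\ge1$ such that $m(\mathbf 1_{q'}-\mathbf 1_q)$ is an integer combination of relations whenever $q\sim q'$.

The plan is to turn the knot into a way of computing a full-degree function of $r$ inputs while reading only $r-1$ of them at a time. We then compose this saving.

**A game.** The *board* is the cube $\{0,1\}^r\times\{0,1\}^C$, and its *cells* are the sets $\{0,1\}^r\times\{b\}$. Each position holds a state of $K$. There are two moves:

- (i) apply an operation to all positions of one cell;
- (ii) change two adjacent positions that hold the same state $p$ to one state $p'\sim p$.

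Starting from a constant board, the states in each cell always belong to one class. Let $H\subseteq\{0,1\}^r$ be a set of $m$ points of even weight.

**Lemma 2 (Game).** There is an $r\ge2$ such that, for all $q\sim q'$, the constant board $q$ can be changed to the board with $q'$ on $H\times\{1^C\}$ and $q$ elsewhere.

*Proof.* Assume $q\ne q'$. Call the cell $b=1^C$ the *work cell*. Use its $C$ neighbors as *depots*, one for each class $X$. Choose a *home* state $h_X\in X$ for each class, with $q$ as the home of its own class. By strong connectivity, move (i) can bring a constant cell to any state. Bring each depot to its home.

A position has sign $+1$ or $-1$ according as its distance from $(0^r,1^C)$ is even or odd. A *defect* is a position whose state is not a home. Consider one cell, or two adjacent cells of the same class, containing fewer than $r$ defects. This is a cube of dimension at least $r$, so it remains connected when defects are deleted.

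Two moves of type (ii) slide a defect two steps along a path of non-defects: copy its state onto the next two positions, then return it and the first of these to home. Hence a defect can slide to any non-defect position of the same sign. Two defects with the same state and opposite signs can be brought together and cancelled.

The *charge* is the sum of $\text{sign}\cdot\mathbf 1_{\text{state}}$ over all depot positions. It is initially zero. We can add $\sigma\rho(p,p',a)$ to it, for either sign $\sigma$, as follows. Let $X$ and $X'$ be the classes of $p$ and $pa$.

1. Bring the constant work cell to $h_X$, and tile it by parallel edges. Choose one of these edges $\{z,\tilde z\}$ whose two neighbors in depot $X$ are not defects, with $z$ of sign $\sigma$.
2. Change all the other edges to $p$. Change $z$ and its neighbor in depot $X$ to $p'$. Change $\tilde z$ and its neighbor there to $p$. This adds $-\sigma(\mathbf 1_{p'}-\mathbf 1_p)$ to the charge.
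3. Apply $a$ to the work cell, and change the other edges to $h_{X'}$. Slide any defects at $z$ and $\tilde z$ into depot $X'$. This adds $\sigma(\mathbf 1_{p'a}-\mathbf 1_{pa})$ and leaves the work cell constant.

Repeat this until the charge is $m(\mathbf 1_{q'}-\mathbf 1_q)$. Each repetition adds at most four defects, and the number of repetitions does not depend on $r$. So one large $r$ serves for all pairs $q\sim q'$.

Now cancel defects wherever possible. For a non-home state $p$, the coefficient of $\mathbf 1_p$ in the charge is the signed number of defects in state $p$. Thus exactly $m$ defects remain, all positive and in state $q'$. Bring the work cell to $q$, slide these defects onto $H\times\{1^C\}$, and bring the depots to $q$. □

To simulate the game by a program, we must change one set of inputs without disturbing those already changed. We identify Boolean functions with sets of inputs.

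**Definition 6 (Cost).** The *cost* of a set $F$ is the least $c$ such that, for all $q\sim q'$, some program of locality at most $c$ takes the constant configuration $q$ to the configuration with $q'$ on $F$ and $q$ elsewhere.

A set that depends on $v$ variables has cost at most $v$, since we can follow a path from $q$ to $q'$ on one subcube at a time.

**Definition 7 (Shelling).** A *shelling* of $F$ is a list of subcubes $x_1,x_2,\dots$ with union $F$, together with sets $R_i$, called *remainders*, such that $x_i\setminus\bigcup_{j<i}x_j=x_i\cap R_i$. Its *width* is the largest codimension of an $x_i$.

**Lemma 3 (Isolation).** Let $F$ have a shelling, let $G$ be any set, and let $q\sim q'$. From any configuration that equals $q$ on $F$, a program can change $G\cap F$ to $q'$ and leave every other input unchanged, with locality at most
$$\max_i\big(\operatorname{codim}x_i+\operatorname{cost}(G\cap R_i)\big).$$

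*Proof.* Process the subcubes from last to first. When we reach $x_i$, all inputs changed so far lie outside it, so it is constant $q$. Run the program for $G\cap R_i$ with every instruction intersected with $x_i$. □

We build shellings by four rules.

- (a) A set that depends on $v$ variables is shelled by its satisfying assignments, with width $v$ and remainders equal to *true*.
- (b) Shellings of $F$ and $F'$ give one of $F\cap F'$, by listing intersections of subcubes lexicographically. Widths add and remainders intersect.
- (c) Concatenating shellings of $\neg F_1,\dots,\neg F_l$ gives one of $\neg(F_1\wedge\dots\wedge F_l)$. A remainder $R$ for $\neg F_i$ becomes $F_1\wedge\dots\wedge F_{i-1}\wedge R$.
- (d) Concatenating shellings of disjoint sets gives one of their union.

**The formula.** Fix $r$ from Lemma 2. For integers $J\ge1$ and $t\ge2$, put
$$k_j=(rt^2)^j,\qquad c_j=((r-1)t^2)^j,\qquad B=(4+2C)c_J,\qquad T=\sum_{j=1}^Jk_J/k_j .$$
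All copies below use disjoint variables.

A *tree* of depth 0 is a variable. A tree of depth $i$ is the NAND of $B$ trees of depth $i-1$. We measure numbers of variables, widths and costs in *units* of $B^T$.

Let $g_0$ be a tree of depth $T$. For $j\ge1$, let $g_j$ be the indicator of $(u_1,\dots,u_r)\in H$. Here each $u_i$ is the AND of $t$ NANDs, and each NAND has $t$ copies of $g_{j-1}$ as inputs. These $rt^2$ copies are the *children* of $g_j$.

A copy of $g_j$ with $j\ge1$ is a *gate of level $j$*. It has $k_j$ units of variables, and $g_J$ contains $T$ gates. We give it the *weight* $c_j$. The weight of a tree is its number of variables in units, which is at most 1.

**Lemma 4 (Composition).** $\operatorname{cost}(g_J)\le B+2Jk_J/t+(C+1)T$.

*Proof.* A *term* is a conjunction of gates and trees of $g_J$ on disjoint variables, called its *members*. Its weight is the sum of their weights. Its *scope* is the set of gates occurring in it, including nested ones. A term is *admissible* if

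- (A1) at most $rt^2$ of its members are gates of any one level;
- (A2) its weight is at most $B$;
- (A3) each member that is a tree has depth at least the size of the scope.

For a gate $v$ of level $j$, put $s(v)=2k_j/t+C+1$. We prove by induction on the size of the scope that every admissible term $P$ satisfies
$$\operatorname{cost}(P)\le B+\sum_{v\in\operatorname{scope}(P)}s(v).\tag{1}$$
The case $P=g_J$ is the lemma. If the scope is empty, then $P$ depends on at most $B$ units of variables, and (1) holds.

*Setting up the board.* Otherwise, list the members with the gates first, in non-increasing order of level. Let $g$ be the last gate, with level $j$ and inputs $u_1,\dots,u_r$. Put $w=t^2c_{j-1}$, so that $c_j=(r-1)w$.

Call $P$ *heavy* if its tree members have total weight at least $C(w+1)$. In that case, greedily form disjoint conjunctions $b_1,\dots,b_C$ of these trees, each of weight in $[w,w+1)$. If $P$ is not heavy, let every $b_i$ be *true*. In both cases the $b_i$ have total weight at most $C(w+1)\le2Cc_J$. Write
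$$P=G\wedge g\wedge b_1\wedge\dots\wedge b_C,$$
where $G$ is the conjunction of the other members.

A board position stands for the inputs in $G$ on which $(u_1,\dots,u_r,b_1,\dots,b_C)$ takes the corresponding values. The inputs outside $G$ with given values of the $b_i$ form the *spare* of that cell. Some of these sets may be empty, which does no harm. We simulate the game while keeping each spare constant, in a state from the class of its cell.

*Overheads.* We use the following estimates when applying Lemma 3.

- (E1) Consider a conjunction of literals $u_i$ or $\neg u_i$ in the inputs of a gate of level $j'$. By rules (a)–(c), each literal has a shelling of width at most $tk_{j'-1}$. The remainders for $u_i$ are conjunctions of children. Those for $\neg u_i$ are conjunctions of at most $t$ NANDs of children. A second use of Lemma 3, with $F$ the conjunction of these NANDs, replaces them by conjunctions of children, at a further $tk_{j'-1}$ per literal. The total overhead is at most $2k_{j'}/t$, and each literal leaves at most its own $t^2$ children.
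- (E2) Consider a conjunction of literals $b_i$ or $\neg b_i$. By rules (c) and (a), a tree of positive depth has a shelling whose width is its weight divided by $B$ and whose remainders are conjunctions of its subtrees. The positive literals therefore need total width at most 1. Each $\neg b_i$ has a shelling of width at most 1 whose remainders are subconjunctions of $b_i$. The total overhead is at most $C+1$. Each literal leaves weight at most that of $b_i$, and depths fall by at most 1.
- (E3) At most $rt^2$ copies of each of $g_0,\dots,g_{J-1}$ have total weight at most $\frac r{r-1}\sum_{i=1}^Jc_i\le4c_J$.

Every term that remains after the steps below has its scope inside that of $P$, and omits $g$ from it. Old trees lose at most one level of depth, and new copies of $g_0$ have depth $T$. So (A3) always persists.

*Changing a spare within its class.* Apply Lemma 3 to the spare, with *true* as the set called $G$ in that lemma. Shell $\neg G$ by rule (c), in the order of the members, and intersect with the shelling (E2) of the cell. There are two kinds of subcubes.

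For a tree member of $G$, use rule (a). The overhead is at most $C+2\le s(g)$. The remaining term consists of some members of $G$ and a remainder of the cell. It weighs no more than $P$ and is admissible.

For a gate member $g'$ of level $j'$, write $\neg g'$ as a disjoint union of conjunctions of literals in its inputs, and use (d) and (E1). The overhead is at most $s(g')$. The remaining term consists of gates preceding $g'$, children of $g'$, and a remainder of the cell. The preceding gates have level at least $j'$, so (A1) holds. By (E3), the weight is at most $4c_J+2Cc_J=B$. The scope no longer contains $g'$.

In both cases, the induction hypothesis bounds the locality by the right side of (1).

*Move (ii).* An edge of the board fixes all but one of the $r+C$ coordinates. Let $F$ be the conjunction of the corresponding literals. First change the spares of the cells involved to the common state of the two positions. The configuration is then constant on $F$, and $G\cap F$ is the set to be changed.

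Apply Lemma 3 with (E1) and (E2), at overhead at most $s(g)$. Each remaining term consists of $G$, children of $g$, and remainders of the $b_i$. It satisfies (A1), because every gate of $G$ has level at least $j$.

If $P$ is heavy, the omitted literal saves weight at least $w$. The new weight is then at most
$$\operatorname{weight}(P)-c_j+rw-w=\operatorname{weight}(P).$$
If $P$ is not heavy, (E3) bounds the new weight by $4c_J+C(w+1)\le B$. So the term is admissible, and induction again gives the bound (1).

*Move (i).* Change the spare to the state of one position of its cell. Then apply the operation on each assignment to the variables of the $b_i$ that belongs to this cell. These last instructions have locality at most $B$.

Finally, play the game of Lemma 2 and return all spares to $q$. Exactly the inputs in $P$ are now in state $q'$. This proves (1). □

*Proof of Lemma 1 for a knot.* AND and NAND have full degree. So does the indicator of $H$, whose alternating sum is $m$. Substituting full-degree functions on disjoint variables into a full-degree function preserves full degree, because only the top monomial of the outer function can involve all the variables. Hence $g_J$ has full degree.

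Since $T\le k_J/t^2$, Lemma 4 gives
$$\frac{\operatorname{cost}(g_J)}{k_J}\le(4+2C)\Big(1-\frac1r\Big)^J+\frac{2J}t+\frac{C+1}{t^2}.$$
This is arbitrarily small if we choose first $J$ and then $t$ large. Take the program for any pair $q\sim q'$ with $q\ne q'$. □

### 4.2. Correctness and Convergence

**Theorem 2 (Correctness).** If $\Gamma$ has degree at most $d$, the algorithm of Section 3.1 is sound for all systems over $\Gamma$.

*Proof.* By Definition 2 and closure under renaming and erasing, every function of the state of one component after a run $u$ is a linear function of $D(u)$. Thus, for each event $e$, there are linear functions $\beta_e$ and $\theta_e$ with the following meaning on every run $u$. The value $\beta_e(D(u))$ is the number of components that block $e$, and $\theta_e(D(u))$ is the sum of their delay tables and those of all other components, that is, the duration of $e$.

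Every vector $(D,\theta)$ added to $V_e$ satisfies $\beta_e(D)=0$ and $\theta=\theta_e(D)$. These equations therefore hold throughout $V_e$. If $u$ is a run and $(D(u),\theta)\in V_e$, then $e$ is enabled after $u$ and has duration $\theta$. Induction along a trace of the model proves the theorem. □

**Theorem 3 (Convergence).** If $\Gamma$ has degree at most $d$, the algorithm makes at most $nN=O(n^{d+1})$ misses under any scheduler. After $\nu$ independent traces from any distribution, it misses a fresh trace with probability at most $nN/(\nu+1)$. For fixed $d$, updates and predictions take time polynomial in $n$ and the size of the traces.

*Proof.* Each $V_e$ lies in the graph of $\theta_e$, so its dimension is at most $N$. Every miss increases the dimension of some $V_e$.

The model does not depend on the order of the traces. Among $\nu+1$ traces, suppose that one is missed by the model of the others. It then supplies, for some $e$, a vector outside the span of the other traces' vectors for $e$. For each $e$, the vectors so chosen are linearly independent. Hence at most $nN$ traces have this property, and symmetry gives the probability bound.

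Subword counts are computed by dynamic programming, and the remaining work is Gaussian elimination. □

The latency of a run is a counting function of degree at most $d+1$. So if only the latency of each period is logged, we may omit durations from the $V_e$ and keep one further span for latencies. The same proofs give $O(n^{d+1})$ misses.

### 4.3. Completeness of the Test

**Lemma 5 (One region).** Suppose that a region $K$ has no knot, and let $q,q'\in K$. Some counting function equals $[qw=q']$ on all words whose path from $q$ stays in $K$.

*Proof.* We show by induction on $j$ that, on these words, the indicator of each class of $\sim_j$ is a counting function. This is trivial for $j=0$.

For a class $X$ of $\sim_j$ and an operation $a$, the vector $\mathbf 1_{pa}-\mathbf 1_p$ is the same modulo $U_j$ for all inner steps $(p,a)$ with $p\in X$. Call it $v_{X,a}$, taking zero if there is no such step. Then
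$$\mathbf 1_{qw}\equiv\mathbf 1_q+\sum_{w=uau'}\ \sum_X\,[qu\in X]\,v_{X,a}\pmod{U_j}.$$
So the coordinates of $\mathbf 1_{qw}$ in $\mathbb Q^K/U_j$ are counting functions. The finitely many values of this vector correspond to the classes of $\sim_{j+1}$, and polynomial interpolation gives their indicators. By Section 3.2, the classes eventually become singletons. □

**Theorem 4 (Completeness).** A library with no merge and no knot has finite degree.

*Proof.* A *route* from $q$ is the set of words whose paths from $q$ take a prescribed sequence of exits and end in a prescribed state. Finitely many routes partition the words defined at $q$. It suffices to *separate* any two routes $L\ne L'$ from $q$, that is, to find a counting function that is 1 on $L$ and 0 on $L'$. Products and sums of these functions then give the state indicators.

We use induction, over all libraries without merges and knots, on the largest number of regions that a path can visit. If neither route has an exit, Lemma 5 applies. Otherwise, by symmetry, let $L$ begin with the exit $(p,a)$ and continue with the route $L_1$ from $pa$.

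Keep only the regions of $L_1$, their inner steps and the exits of $L_1$, and reverse all these steps. The result is deterministic, because there is no merge and each region is entered by at most one exit of the route. It has no merge, because the original steps are deterministic. It has no knot, because reversal only negates the relations. Its paths visit fewer regions. By induction, there is a counting function $g$ which, on a suffix $v$ of a word of $L_1$, indicates whether that suffix starts in state $pa$.

By Lemma 5, let $f(u)$ indicate $qu=p$ on words that stay in the first region. If $L'$ also begins with the exit $(p,a)$, let $\chi$ separate $L_1$ from the continuation of $L'$; it exists by induction. Otherwise let $\chi=1$. For a position $i$ of a word $w=u\,w_i\,v$, put
$$\beta(i)=f(u)\,[w_i=a]\,g(v)\,\chi(v).$$

Suppose that $w\in L$, with first exit at position $\tau$. Then $\beta(i)=[i=\tau]$. For $i<\tau$, the step is inner, so $f(u)[w_i=a]=0$. For $i=\tau$, every factor is 1. For $i>\tau$, a nonzero value would give an $a$-step into $pa$ from a state reachable from $pa$. That step would be inner, and with $(p,a)$ it would form a merge.

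Suppose that $w\in L'$. Then $\beta(i)=0$ up to and including the first exit. Either the step is not $(p,a)$, or it is that exit and $\chi(v)=0$.

If $L'$ has no exit, $\sum_i\beta(i)$ separates the routes. Otherwise define $\beta'$ in the same way with $L$ and $L'$ exchanged, and take the counting function
$$1-\sum_{i'}\beta'(i')+\sum_{i<i'}\beta(i)\beta'(i').$$
On $L$ the two sums are equal, since $\beta'$ vanishes up to $\tau$, so the value is 1. On $L'$ the first sum is 1 and the second is 0, so the value is 0. □

**Theorem 5 (Dichotomy).** For every finite library $\Gamma$, in the model of Section 2.1, the following are equivalent.

1. $\Gamma$ has no merge and no knot.
2. $\Gamma$ has finite degree.
3. Some polynomial-time learner is sound for all systems over $\Gamma$ and makes a number of misses polynomial in $n$.
4. $\Gamma$ is polynomially predictable.

Whether they hold can be decided in time polynomial in the size of $\Gamma$.

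*Proof.* Theorem 4 shows that 1 implies 2. Theorems 2 and 3 show that 2 implies both 3 and 4. By the two parts of Theorem 1, each of 3 and 4 implies 1. Section 3.2 gives the test. □

## 5. Conclusion

For systems assembled from a fixed finite library, with named events and exact additive delays, we have determined when polynomially many traces suffice. The answer depends on two obstructions that can be checked on the library before any trace is collected. When they are absent, one linear-algebraic algorithm learns every system soundly. When either is present, some systems hide timing anomalies from any polynomial number of traces.

The lower bound uses durations, so it does not classify the libraries whose untimed behavior is learnable. It is superpolynomial, and we have not determined its exact growth. Extending the classification to noisy measurements and to the anonymous messages of [7] remains open.
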